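\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage[a4paper, total={6.5in, 8.9in}]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks, citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cv}[2]{\langle #1,#2\rangle}
\newcommand{\rate}{O_p(\delta_{MT}^{-1})}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{A Short Proof of the Convergence Rate of the\\ Kernel Three-Pass Regression Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel three-pass regression filter of Jat and Padha forecasts a time series from $T$ observations on $M$ nonlinear features. Their main theorem states that the forecast approaches the infeasible best forecast at rate $\min\{\sqrt M,\sqrt T\}$. We give a short, self-contained proof of this theorem and of its companions for the factors and the coefficients. One norm bound on the first pass is carried through the other two passes by the Cauchy--Schwarz inequality. No product of kernel matrices is expanded, and no cancellation among products of idiosyncratic errors is needed. The proof uses only part of the original assumptions, with second moments in place of fourth and eighth moments, and leaves the relative growth of $M$ and $T$ unrestricted.
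\end{abstract}

\section{Introduction}
A large panel of predictors is often driven by a few latent factors, of which only some matter for a given target. Principal component forecasts \citep{sw} estimate all of these factors. The three-pass regression filter (3PRF) of \cite{kelly} uses proxy variables to single out the relevant ones. \cite{jp}, hereafter JP, run the filter on nonlinear features of the predictors and compute it through a kernel. They establish the rate $\min\{\sqrt M,\sqrt T\}$ for the factors, the coefficients and the forecast.

The proof in JP follows \cite{kelly}, and it is the shortest earlier proof of these statements known to us. It substitutes the model into the closed form of the estimator and multiplies out. One product gives eight terms, a second gives sixteen, and a third is reduced to the first. The terms are controlled by a list of fifteen order bounds, whose proof is delegated to two lemmas of \cite{kelly}. The demanding entries on that list assert cancellation in sums that are quadratic in the idiosyncratic errors. Other work on the 3PRF has widened the model. \cite{pl} allow weak factors, and \cite{bdm} derive rates and limit distributions for a matrix-valued, mixed-frequency version.

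A simpler analysis is available for a related estimator. \cite{fl}, building on the cross-sectional averages of \cite{pesaran}, estimate factors by weighted averages of the predictors and obtain the analogous forecast rate in their Theorem 3.1. However, their weights must be independent of the idiosyncratic errors. The 3PRF computes its weights from the same sample that it then averages, so their theorem does not apply to it.

Our observation is that this dependence can be ignored at the rate in question. After a fixed change of basis, the first-pass weights are within $O_p(\sqrt{M/T})$ of the relevant loadings in Frobenius norm. A feature vector has norm $O_p(\sqrt M)$. Replacing the estimated weights by the loadings therefore moves a weighted average over the $M$ features by $O_p(T^{-1/2})$, however the weights depend on the data. The third pass is then a regression of fixed dimension with slightly perturbed regressors.

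The tools are not new. Passing from estimated loadings to estimated factors by Cauchy--Schwarz is familiar from principal components, as in \cite{sw}. Estimating loadings from proxies and then projecting on them is analyzed, for other estimators and under other assumptions, by \cite{fkl} and \cite{wan}. Both \cite{kelly} and JP explain the filter informally one pass at a time. Our contribution is to show that this explanation, with the right norm, is already a complete proof.

Section 2 recalls the kernel notation, and Section 3 gives the estimator and the assumptions. Section 4 states the theorems and compares the two arguments. Section 5 concludes. The appendix contains the whole proof, which relies on no result from the papers above.

\subsection*{Definitions and notations}
We observe predictors $x_s\in\mathbb R^N$, proxies $z_s\in\mathbb R^L$ and a scalar target $y_{s+h}$ for $s=1,\dots,T$, where the horizon $h\ge1$ is fixed. Sums over $s$ run over this sample. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and stochastic orders refer to this norm. Limits are taken as $M,T\to\infty$. For vector series $u$ and $v$, put
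\[
\bar u=\frac1T\sum_s u_s,\qquad
\cv uv=\frac1T\sum_s u_sv_s'-\bar u\bar v',\qquad
\|u\|_T^2=\frac1T\sum_s\|u_s\|^2 .
\]
The target and its error enter these sums as $y_{s+h}$ and $\eta_{s+h}$. Since centering does not increase $\|\cdot\|_T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\|\bar u\|\le\|u\|_T,\qquad \|\cv uv\|\le\|u\|_T\,\|v\|_T .
\end{equation}
By Markov's inequality and \eqref{cs},
\begin{equation}\label{markov}
\text{if }\ \sup_t\E\|u_t\|^2=O(1),\ \text{ then $u_t$, $\|u\|_T$ and $\bar u$ are $O_p(1)$.}
\end{equation}

\section{Kernel Method}
Let $\varphi:\mathbb R^N\to\mathbb R^M$ be a feature map, and write $\varphi_t=\varphi(x_t)$. Its kernel is $\mathcal K(x_s,x_t)=\varphi_s'\varphi_t$. The estimator below uses the features only through
\begin{align*}
\cv\varphi z'\varphi_t&=\frac1T\sum_s(z_s-\bar z)\,\mathcal K(x_s,x_t),\\
\cv\varphi z'\cv\varphi z&=\frac1{T^2}\sum_{s,s'}(z_s-\bar z)\,\mathcal K(x_s,x_{s'})\,(z_{s'}-\bar z)'.
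\end{align*}
The right-hand sides make the estimator computable without evaluating $\varphi$. For the proof we keep the left-hand sides, which are built from the single $M\times L$ matrix $\cv\varphi z$.

\section{The Estimator}
The model and the estimator are those of JP.

\begin{asu}\label{a1} (Data generating process).
\[
\varphi_t=\Phi F_t+\varepsilon_t,\qquad
y_{t+h}=\beta_0+\beta_f'f_t+\eta_{t+h},\qquad
z_t=\lambda_0+\Lambda F_t+\omega_t .
\]
Here $F_t=(f_t',g_t')'\in\mathbb R^K$ stacks $K_f\ge1$ relevant and $K_g\ge0$ irrelevant factors, and $\Phi=(\Phi_f,\Phi_g)$ is split accordingly. The loadings $\Phi$ may be random. The dimensions $K,L$ and the parameters $\beta_0,\beta_f,\lambda_0,\Lambda$ are fixed.
\end{asu}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Pass & Least squares regression & Slope\\
\hline
1. & each feature on $z_t$, over time, with intercept & $\tilde\Phi=\cv\varphi z\cv zz^{-1}$\\
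2. & $\varphi_t$ on $\tilde\Phi$, across features, without intercept & $\hat F_t=(\tilde\Phi'\tilde\Phi)^{-1}\tilde\Phi'\varphi_t$\\
3. & $y_{t+h}$ on $\hat F_t$, over time, with intercept & $\hat\beta=\cv{\hat F}{\hat F}^{-1}\cv{\hat F}y$\\
\hline
\end{tabular}
\caption{The three passes}\label{tab}
\end{table}

Define the symmetric $L\times L$ matrices $\hat F_A=\cv zz$ and $\hat F_B=M^{-1}\cv\varphi z'\cv\varphi z$. The passes in Table \ref{tab} yield the factor estimate and the forecast
\begin{equation}\label{est}
\hat F_t=\hat F_A\hat F_B^{-1}\,M^{-1}\cv\varphi z'\varphi_t,\qquad
\hat y_{t+h}=\bar y+\big(\hat F_t-\overline{\hat F}\big)'\hat\beta .
\end{equation}
The proof shows that all the inverses exist with probability tending to one. On the remaining event the estimators may be defined arbitrarily.

The next four assumptions retain only what we use from the corresponding assumptions of JP. The constant $R<\infty$ does not depend on $i,t,M$ or $T$.

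\begin{asu}\label{a2} (Factors, loadings and residuals).
\begin{enumerate}
\item $\E\|F_t\|^2\le R$ and $\cv FF=\Delta_F+O_p(T^{-1/2})$.
\item $M^{-1}\Phi'\Phi=\mathcal P+O_p(M^{-1/2})$.
\item $\E\varepsilon_{it}^2\le R$.
\item $\E\|\omega_t\|^2\le R$ and $\bar\omega=O_p(T^{-1/2})$.
\item $\E\eta_{t+h}^2\le R$ and $\E_t\eta_{t+h}=0$, where $\E_t$ conditions on $y_t,F_t,y_{t-1},F_{t-1},\dots$
\end{enumerate}
\end{asu}
After enlarging $R$, each item follows from the item with the same number in JP. They bound fourth moments of $F_t$, $\omega_t$ and the loadings, and eighth moments of $\varepsilon_{it}$. They also require $\eta$ to be independent of $\Phi$ and $\varepsilon$.

\begin{asu}\label{a3} (Dependence). Each of the following quantities satisfies $\E\|\cdot\|^2\le R$:
\begin{enumerate}
\item $T^{-1/2}\sum_s\varepsilon_{is}$, \ $T^{-1/2}\sum_sF_s\varepsilon_{is}$ \ and \ $T^{-1/2}\sum_s\omega_s\varepsilon_{is}$;
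\item $M^{-1/2}\Phi'\varepsilon_t$;
\item $T^{-1/2}\sum_sF_s\omega_s'$ \ and \ $T^{-1/2}\sum_sF_s\eta_{s+h}$.
\end{enumerate}
\end{asu}
JP's Assumption 3.1(b) requires $|\E\varepsilon_{it}\varepsilon_{is}|\le\tau_{ts}$ with $T^{-1}\sum_{t,s\le T}\tau_{ts}\le R$. Expanding the square then gives our first bound. The other five bounds are their Assumptions 3.3--3.7, summed over a fixed number of coordinates.

\begin{asu}\label{a4} (Normalization). $\mathcal P=I_K$, and $\Delta_F$ is a fixed, diagonal, positive definite matrix.
\end{asu}

\begin{asu}\label{a5} (Relevant proxies). $L=K_f$ and $\Lambda=[\Lambda_f\ \ 0]$ with $\Lambda_f$ invertible.
\end{asu}
These two are as in JP, except that the diagonal entries of $\Delta_F$ need not be distinct. Thus every model that satisfies their Assumptions 1--5 satisfies ours.

\section{Theoretical Results}
The following are Theorems 1--3 of JP, with the same rates and the same rotation matrices. Let $\delta_{MT}=\min\{\sqrt M,\sqrt T\}$, and let $\Delta_f$ be the leading $K_f\times K_f$ block of $\Delta_F$. The date $t$ is nonrandom. It may vary with $T$, and it may lie outside the estimation sample. Define
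\[
H_f=\hat F_A\hat F_B^{-1}\Lambda_f\Delta_f .
\]

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a5},
\[
\hat F_t-H_ff_t=\rate .
\]
\end{theorem}

The second pass thus recovers the relevant factors in a rotated basis. The coefficients undergo the opposite rotation. Define
\[
G_\beta=\hat F_A^{-1}\hat F_B\big[\Lambda_f\Delta_f^3\Lambda_f'\big]^{-1}\Lambda_f\Delta_f^2 .
\]

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a5},
\[
\hat\beta-G_\beta\beta_f=\rate\qquad\text{and}\qquad H_f'G_\beta=I_{K_f}.
\]
\end{theorem}

The main result concerns the forecast, in which the two rotations cancel. Its benchmark is $\E_ty_{t+h}=\beta_0+\beta_f'f_t$.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a5},
\[
\hat y_{t+h}-\E_ty_{t+h}=\rate .
\]
\end{theorem}

\begin{remark}\label{r1}\upshape
The two proofs differ most on terms in which $\varepsilon$ appears twice, such as
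\[
Q_t=M^{-1}\cv F\varepsilon\,\varepsilon_t .
\]
We bound such a term by the product of the norms, which gives $O_p(T^{-1/2})$ and is enough. Item 11 of JP's Lemma 1 asserts the sharper bound $\sqrt T\,Q_t=\rate$. The condition they place on products of errors is their Assumption 3.2,
\begin{equation}\label{jp32}
\E\Big|(MT)^{-1/2}\sum_s\sum_{i=1}^M\big(\varepsilon_{is}\varepsilon_{it}-\E\varepsilon_{is}\varepsilon_{it}\big)\Big|^4\le R,
\end{equation}
which we do not use.

In fact the sharper bound can fail under their assumptions as printed. Take the linear kernel with $M=T$, $K=L=1$ and $\Lambda=\beta_f=1$. Let $F_t,\omega_t,\eta_t,e_t$ be standard normal, and let $\zeta_i$ and the entries of $\Phi$ be uniform random signs, all mutually independent. Put $\xi_t=e_t-e_{t-1}$ and $\varepsilon_{it}=\zeta_i\xi_t$. These errors are uncorrelated across $i$ and beyond lag one, so JP's covariance summability conditions hold. The normalized sum in \eqref{jp32} is $\xi_t(e_T-e_0)$ minus its mean, so \eqref{jp32} holds. Their other conditions follow from independence. Yet
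\[
\sqrt T\,Q_t=\xi_t\,T^{-1/2}\sum_sF_s(\xi_s-\bar\xi)
\]
is, given $\xi$, centered normal with variance $\xi_t^2\cv\xi\xi$. For fixed $t$ this variance tends to $2\xi_t^2$ in probability, so $\sqrt T\,Q_t$ does not tend to zero. Our proof shows that their theorems are unaffected.
\end{remark}

\begin{remark}\label{r2}\upshape
The proof uses Assumptions \ref{a2}.3 and \ref{a3}.1 only after summing over $i$, with bound $RM$. It therefore applies unchanged to features in $\ell^2$, provided these summed bounds and the other assumptions hold. In that case $M$ is the scale of the loadings in Assumption \ref{a2}.2 instead of a dimension. As in JP, the factor structure of the features is a hypothesis, and we do not derive it for any particular kernel.
\end{remark}

\section{Conclusion}
The rate of the kernel 3PRF can be proved one pass at a time. Averaging over time estimates the relevant loadings with relative error $O_p(T^{-1/2})$. Averaging over features adds an error $O_p(M^{-1/2})$, and the final regression preserves the sum of the two. Second moments suffice at every step. A limit distribution would require a finer treatment of terms like $Q_t$, and neither JP's theorems nor ours address that question.

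\begin{thebibliography}{9}

\bibitem[Barigozzi et al.(2026)]{bdm}
Barigozzi, M., Delfino, D., and Marcellino, M. 2026. Matrix mixed-frequency three-pass regression filter: estimation, inference, and nowcasting. arXiv:2612.45531.

\bibitem[Fan et al.(2021)]{fkl}
Fan, J., Ke, Y., and Liao, Y. 2021. Augmented factor models with applications to validating market risk factors and forecasting bond risk premia. \emph{Journal of Econometrics}, 222, 269--294.

\bibitem[Fan and Liao(2022)]{fl}
Fan, J., and Liao, Y. 2022. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association}, 117, 909--924. arXiv:1908.01252.

\bibitem[Jat and Padha(2024)]{jp}
Jat, R., and Padha, D. 2024. Kernel three pass regression filter. arXiv:2405.07292.

\bibitem[Kelly and Pruitt(2015)]{kelly}
Kelly, B., and Pruitt, S. 2015. The three-pass regression filter: a new approach to forecasting using many predictors. \emph{Journal of Econometrics}, 186, 294--316.

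\bibitem[Padha and Lee(2025)]{pl}
Padha, D., and Lee, T.-H. 2025. Forecasting using supervised factors and idiosyncratic elements. Working Paper 202502, Department of Economics, University of California, Riverside.

\bibitem[Pesaran(2006)]{pesaran}
Pesaran, M. H. 2006. Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica}, 74, 967--1012.

\bibitem[Stock and Watson(2002)]{sw}
Stock, J. H., and Watson, M. W. 2002. Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association}, 97, 1167--1179.

\bibitem[Wan et al.(2022)]{wan}
Wan, R., Li, Y., Lu, W., and Song, R. 2022. Mining the factor zoo: estimation of latent factor models with sufficient proxies. arXiv:2212.12845.

\end{thebibliography}

\appendix
\section{Technical Appendix}
\subsection{Proofs of Theoretical Results}

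Assumptions \ref{a1}--\ref{a5} hold throughout. The matrix $C=\Lambda_f\Delta_f$ is fixed and invertible. Define the weights and the weighted averages
\[
W=\cv\varphi z\,(C')^{-1},\qquad \tilde f_t=M^{-1}W'\varphi_t .
\]
Then \eqref{est} reads
\begin{equation}\label{rot}
\hat F_t=H_f\tilde f_t .
\end{equation}

We first note that
\begin{equation}\label{small}
\bar\eta,\quad \cv F\eta\quad\text{and}\quad\cv F\omega\quad\text{are }O_p(T^{-1/2}).
\end{equation}
Indeed, if $s+h\le t$, then $\eta_{s+h}=y_{s+h}-\beta_0-\beta_f'f_s$ is known at date $t$, so $\E\eta_{s+h}\eta_{t+h}=0$ by Assumption \ref{a2}.5. Hence $\E\bar\eta^2\le(2h-1)R/T$. The two covariances are then bounded by Assumptions \ref{a3}.3 and \ref{a2}.4, since $\bar F=O_p(1)$ by \eqref{markov}.

\begin{lem}\label{l1}
$\|W-\Phi_f\|=O_p(\sqrt{M/T})$.
\end{lem}

\noindent\textit{Proof:} Covariances ignore constants, so we may take $\lambda_0=0$. We have
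\[
\cv\varphi z=\Phi\cv Fz+\frac1T\sum_s\varepsilon_sz_s'-\bar\varepsilon\,\bar z'.
\]
By Assumption \ref{a3}.1, each of the $M$ rows of $T^{-1}\sum_s\varepsilon_sz_s'$ and of $\bar\varepsilon$ has mean square $O(1/T)$, uniformly in the row. As $\bar z=O_p(1)$, the last two terms are $O_p(\sqrt{M/T})$ by Markov's inequality. In the first term, $\|\Phi\|=O_p(\sqrt M)$ by Assumption \ref{a2}.2, and
\[
\cv Fz=\cv FF\Lambda'+\cv F\omega=\Delta_F\Lambda'+O_p(T^{-1/2})
\]
by Assumption \ref{a2}.1 and \eqref{small}. Finally, $\Phi\Delta_F\Lambda'=\Phi_fC'$ by Assumptions \ref{a4} and \ref{a5}. So $\cv\varphi z=\Phi_fC'+O_p(\sqrt{M/T})$. \done

\begin{lem}\label{l2}
Let $r_t=\tilde f_t-f_t$. Then $\|r_t\|$ and $\|r\|_T$ are $\rate$.
\end{lem}

\noindent\textit{Proof:} Substituting $\varphi_t=\Phi F_t+\varepsilon_t$ gives
\[
r_t=\Big(\frac{W'\Phi}{M}-[I_{K_f}\ \ 0]\Big)\,F_t
\;+\;\frac1{\sqrt M}\cdot\frac{\Phi_f'\varepsilon_t}{\sqrt M}
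\;+\;\frac{(W-\Phi_f)'}{\sqrt M}\cdot\frac{\varepsilon_t}{\sqrt M}.
\]
In each of the three products, the left factor does not depend on $t$ and is $\rate$. For the first, this is because $M^{-1}\Phi_f'\Phi=[I_{K_f}\ \ 0]+O_p(M^{-1/2})$ by Assumptions \ref{a2}.2 and \ref{a4}, while $M^{-1}\|W-\Phi_f\|\,\|\Phi\|=O_p(T^{-1/2})$ by Lemma \ref{l1}. For the third, it is Lemma \ref{l1} itself. The three right factors have bounded second moments, by Assumptions \ref{a2}.1, \ref{a3}.2 and \ref{a2}.3 respectively.

Let $a$ be the sum of the norms of the left factors, and $b_t$ the sum of the norms of the right factors. Then $\|r_t\|\le a\,b_t$ for every $t$, and so $\|r\|_T\le a\,\|b\|_T$. Both $b_t$ and $\|b\|_T$ are $O_p(1)$ by \eqref{markov}. \done

\noindent\textbf{Proof of Theorem \ref{t1}.} By Lemma \ref{l1} and Assumptions \ref{a2}.2 and \ref{a4},
\[
\hat F_B=C\,(M^{-1}W'W)\,C'=CC'+o_p(1).
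\]
By Assumption \ref{a2}.1 and \eqref{small},
\[
\hat F_A=\Lambda_f\Delta_f\Lambda_f'+\cv\omega\omega+o_p(1).
\]
The fixed matrices $CC'$ and $\Lambda_f\Delta_f\Lambda_f'$ are positive definite, and $\cv\omega\omega$ is positive semidefinite and $O_p(1)$. Hence $\hat F_A$, $\hat F_B$ and $H_f=\hat F_A\hat F_B^{-1}C$ are invertible with probability tending to one, and they and their inverses are $O_p(1)$. Now \eqref{rot} and Lemma \ref{l2} give $\hat F_t-H_ff_t=H_fr_t=\rate$. \done

\noindent\textbf{Proof of Theorem \ref{t2}.} Since $\hat F_A$ and $\hat F_B$ are symmetric,
\[
G_\beta=\hat F_A^{-1}\hat F_B\,(C\Delta_fC')^{-1}C\Delta_f=\hat F_A^{-1}\hat F_B\,(C')^{-1}=(H_f')^{-1}.
\]
This proves the identity. With \eqref{rot} it also gives $\hat\beta=G_\beta\tilde\beta$, where $\tilde\beta=\cv{\tilde f}{\tilde f}^{-1}\cv{\tilde f}y$.

Both $\|f\|_T$ and $\|y\|_T$ are $O_p(1)$ by \eqref{markov}. So, by \eqref{cs} and Lemma \ref{l2}, replacing $\tilde f$ by $f$ changes each covariance in $\tilde\beta$ by $\rate$. Since $\cv fy=\cv ff\beta_f+\cv f\eta$, Assumption \ref{a2}.1 and \eqref{small} yield
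\[
\cv{\tilde f}{\tilde f}=\Delta_f+\rate,\qquad \cv{\tilde f}y=\Delta_f\beta_f+\rate .
\]
As $\Delta_f$ is positive definite, $\cv{\tilde f}{\tilde f}^{-1}$ exists with probability tending to one and is $O_p(1)$. Therefore
\begin{equation}\label{beta}
\tilde\beta-\beta_f=\cv{\tilde f}{\tilde f}^{-1}\big(\cv{\tilde f}y-\cv{\tilde f}{\tilde f}\beta_f\big)=\rate .
\end{equation}
Multiplying by $G_\beta=O_p(1)$ completes the proof. \done

\noindent\textbf{Proof of Theorem \ref{t3}.} Insert $\hat F_t=H_f(f_t+r_t)$, $\hat\beta=(H_f')^{-1}\tilde\beta$ and $\bar y=\beta_0+\beta_f'\bar f+\bar\eta$ into \eqref{est}. This gives
\[
\hat y_{t+h}-\E_ty_{t+h}=\bar\eta+(f_t-\bar f)'(\tilde\beta-\beta_f)+(r_t-\bar r)'\tilde\beta .
\]
The first term is $O_p(T^{-1/2})$ by \eqref{small}. The second is $\rate$ by \eqref{markov} and \eqref{beta}. The third is $\rate$ by Lemma \ref{l2}, because $\|\bar r\|\le\|r\|_T$ and $\tilde\beta=O_p(1)$. \done

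\end{document}
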